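# When Are Orthogonal Polynomial Features Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Any family of orthogonal polynomials in the frequency variable defines variational orthogonal features for a stationary Gaussian process. We ask how close such features can come to the optimal eigenfunction features when the weight function is chosen freely. For kernels with Matérn spectral decay on the real line, the answer is governed by the modes of the input density. We find the exact asymptotic error of the best $M$ features built from $r$ polynomial families. The rate is always optimal, and the constant is optimal if and only if the density has at most $r$ modes. With too few families, the loss is an explicit integral of the excess mass functional and can be arbitrarily large. We also show that a single family is exactly optimal for every $M$ in only two cases, given by the Hermite and continuous Hahn polynomials.

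## 1 Introduction

Sparse variational inference replaces a Gaussian process (GP) posterior by an approximation built from $M$ inducing features (Titsias, 2009). Its accuracy depends on how much prior variance the features leave unexplained at the inputs. On average, this variance is smallest for the eigenfunction features of Burt et al. (2019), but these require solving an integral equation.

Burt, Rasmussen and van der Wilk (2020a) introduced *variational orthogonal features* (VOF), which turn an orthonormal system in the frequency domain into features with $\mathbf K_{uu}=\mathbf I$. They proposed using orthogonal polynomials multiplied by the square root of their weight. They also found that the Hermite polynomials give exactly the eigenfunction features when the kernel is squared exponential (SE) and the inputs are Gaussian.

The weight is an arbitrary function, so one might expect that tuning it makes polynomial features nearly optimal for any input density. We show that for Matérn kernels this is true precisely for unimodal densities, provided a phase is allowed. In general one polynomial family is needed for each mode.

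Section 2 reviews VOF and the error criterion. Section 3 identifies a constraint obeyed by all polynomial features and uses it to compute their best possible error. Section 3.1 gives examples, and Section 3.2 classifies the cases of exact optimality. The longer proofs are in the appendices.

## 2 Background

We consider a zero-mean GP $f$ on $\mathbb R$ with kernel
$$k(x,x')=\int e^{i\omega(x-x')}s(\omega)\,d\omega,$$
where $s$ is even, integrable and positive almost everywhere. The $N$ inputs are drawn independently from a density $p$, and $p(A)$ denotes $\int_Ap$. Inner products in $L^2=L^2(\mathbb R;\mathbb C)$ are linear in the first argument. We use the transforms
$$\tilde u(\omega)=\int u(x)e^{i\omega x}dx,\qquad \hat v(x)=(2\pi)^{-1/2}\int v(\omega)e^{-i\omega x}d\omega .$$

**Variational Orthogonal Features.** Put $e_x(\omega)=e^{i\omega x}\sqrt{s(\omega)}$. The map $f(x)\mapsto e_x$ extends to an isometry. Under it, mean-square limits of real linear combinations of values of $f$ correspond to the *Hermitian* functions, those with $\psi(-\omega)=\overline{\psi(\omega)}$. Orthonormal Hermitian functions $\psi_0,\dots,\psi_{M-1}$ therefore define features with $\mathbf K_{uu}=\mathbf I$ and $\operatorname{cov}(u_m,f(x))=\langle\psi_m,e_x\rangle$.

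**The Error of a Set of Features.** Let $V$ be the complex span of the $\psi_m$, and let $\Pi$ be the orthogonal projection onto $V$. The error of the features is
$$\mathcal E(V)=\int\operatorname{dist}(e_x,V)^2p(x)\,dx=\frac1N\,\mathbb E\operatorname{tr}\big(\mathbf K_{ff}-\mathbf K_{uf}^\top\mathbf K_{uf}\big).$$
Suppose the outputs are drawn from the model with Gaussian noise of variance $\sigma^2$. Then the expected Kullback–Leibler (KL) divergence from the optimal variational posterior to the exact posterior lies between $N\mathcal E(V)/(2\sigma^2)$ and $N\mathcal E(V)/\sigma^2$ (Burt et al., 2019).

**Eigenfunction Features.** We have $\mathcal E(V)=\operatorname{tr}((I-\Pi)T)$, where $T=\int\langle\cdot,e_x\rangle e_x\,p(x)\,dx$. The nonzero eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ of $T$ are those of the kernel operator $\mathcal K\phi=\int k(\cdot,x)\phi(x)p(x)\,dx$ on $L^2(p)$. By Ky Fan's principle,
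$$\mathcal E_\infty(M):=\min_{\dim V\le M}\mathcal E(V)=\sum_{m\ge M}\lambda_m,$$
and every minimizer is invariant under $T$. The eigenfunction features attain this minimum.

## 3 Optimal Polynomial Features

Let $\mathcal P_n$ be the complex polynomials of degree less than $n$. A *polynomial space* is a subspace $g\mathcal P_n\subset L^2$, where the *generator* $g$ is a Hermitian function. If $P_m$ are the orthonormal polynomials for the weight $w=|g|^2$, then $\psi_m=i^mP_mg$ are VOF spanning this space. Burt et al. (2020a) take $g=\sqrt w$. We also allow a phase, and several generators:
$$\mathcal E_r(M)=\inf\Big\{\mathcal E\big(g_1\mathcal P_{n_1}+\dots+g_r\mathcal P_{n_r}\big):\ n_1+\dots+n_r\le M\Big\}.$$
The generators may depend on $k$, $p$ and $M$, and no smoothness is required of them.

To describe where a space is concentrated in position and frequency, we test it against the unit vectors
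$$\varphi_{x,z}(\omega)=\sqrt{h/\pi}\;\frac{e^{i\omega x}}{\omega-z},\qquad z=\xi+ih,\quad h>0.$$
These are localized near position $x$ and frequency $\xi$. At each frequency, a polynomial space behaves like a random *interval* of positions.

**Proposition 1.** *Let $V$ be a sum of $r$ polynomial spaces, and fix $z$. There is a random set $A$, a union of at most $r$ bounded intervals, such that $\|\Pi\varphi_{x,z}\|^2=\Pr(x\in A)$ for every $x\in\mathbb R$.*

*Proof.* Let $b(\omega)=(\omega-z)/(\omega-\bar z)$, which has modulus one. For $v\in L^2$ put $y=v/(\omega-\bar z)$. Then $\hat y$ and $\hat y'$ are square integrable, and
$$\langle v,\varphi_{x,z}\rangle=\sqrt{2h}\,\hat y(x),\qquad \hat v=i\hat y'-\xi\hat y+ih\hat y,\qquad \widehat{bv}=i\hat y'-\xi\hat y-ih\hat y .$$
It follows that
$$\frac{d}{dx}|\langle v,\varphi_{x,z}\rangle|^2=4h\operatorname{Re}\big(\hat y'\,\overline{\hat y}\big)=|\hat v|^2-|\widehat{bv}|^2. \tag{1}$$

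For a finite-dimensional space $S$ with orthonormal basis $(v_j)$, set $D_S=\sum_j|\hat v_j|^2$. This function does not depend on the basis, integrates to $\dim S$, and is additive over orthogonal sums. Writing $q(x)=\|\Pi\varphi_{x,z}\|^2$ and summing (1) gives $q'=D_V-D_{bV}$.

The space $V_0=\sum_jg_j\mathcal P_{n_j-1}$ has dimension at least $\dim V-r$, and
$$(\omega-z)V_0=b\,(\omega-\bar z)V_0\subset V\cap bV .$$
So $V\cap bV$ has the same codimension $r'\le r$ in $V$ and in $bV$. Cancel $D_{V\cap bV}$ from both terms of $q'$ and integrate from $-\infty$, where $q$ vanishes. This gives $q=G_1-G_2$, where each $G_i$ is continuous and nondecreasing from $0$ to $r'$.

Take $U$ uniform on $(0,1)$ and let
$$A=\bigcup_{j=0}^{r'-1}\{x:G_2(x)<U+j<G_1(x)\}.$$
Each set in this union is a bounded interval. Since $0\le q\le1$, the interval $(G_2(x),G_1(x))$ meets $U+\mathbb Z$ with probability $q(x)$. ∎

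Proposition 1 suggests a covering problem at each frequency. Covering a set $A$ costs features in proportion to its length $|A|$, while the uncovered input mass contributes to the error. For $t\ge0$ and $\beta>1$, define
$$\Psi_r(t)=\inf_A\big\{|A|+t\,p(A^c)\big\},\qquad J_r=\frac{\beta-1}{\beta}\int_0^\infty\Psi_r(\xi^{-\beta})\,d\xi. \tag{2}$$
The infimum is over unions of at most $r$ bounded intervals, or over all Borel sets when $r=\infty$. In the latter case
$$\Psi_\infty(t)=\int\min(1,tp),\qquad J_\infty=\int p^{1/\beta}.$$
The quantity $1-\Psi_r(t)/t$ is the *excess mass* at level $1/t$, used by Müller and Sawitzki (1991) to test for multimodality. Our main result is that this covering problem gives the exact asymptotic error.

**Proposition 2.** *Let $\nu,c>0$ and $\beta=2\nu+1$. Suppose that $s$ is bounded and $s(\omega)\sim c|\omega|^{-\beta}$ as $|\omega|\to\infty$. Suppose that $p\in L^2$ and $\int|x|^\gamma p(x)\,dx<\infty$ for some $\gamma>2\nu$. Then for every $r\in\{1,2,\dots,\infty\}$ we have $0<J_r<\infty$ and*
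$$\mathcal E_r(M)\sim\frac c\nu\,J_r^{\,2\nu+1}\,(\pi M)^{-2\nu}\qquad\text{as }M\to\infty .$$

The assumption on $s$ holds for the Matérn-$\nu$ kernel with any lengthscale. The case $r=\infty$ is the classical eigenvalue asymptotic (see Widom, 1963). The new content is the case of finite $r$.

*Sketch of Proof.* For the lower bound, we approximate the high-frequency part of $T$ by a mixture of projections onto the $\varphi_{x,z}$, and apply Proposition 1 at each frequency. For the upper bound, we use weights of the form $\prod_j|\omega-z_j|^{-2}$. The points $z_j$ set the length of the interval covered at each frequency, and the phase of the generator sets its midpoint. Appendices A–C give the full proof.

We say that $p$ has *at most $r$ modes* if, for every $\ell>0$, the set $\{p>\ell\}$ is a union of at most $r$ intervals up to a null set.

**Proposition 3.** *Under the assumptions of Proposition 2, and for finite $r$:*

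1. *$\mathcal E_r(M)/\mathcal E_\infty(M)\to1$ if and only if $p$ has at most $r$ modes.*
2. *There are even weights $w_M$ with $\mathcal E(\sqrt{w_M}\,\mathcal P_M)/\mathcal E_\infty(M)\to1$ if and only if $p$ is even and has one mode.*

The proof is in Appendix D. In general, to reach a given small error, $r$ polynomial families need asymptotically $(J_r/J_\infty)^{\beta/(2\nu)}$ times as many features as the eigenfunction construction.

### 3.1 Examples

**Gaussian, Uniform and Mixture Inputs.** Burt et al. (2020a) use these three input distributions in their experiments. With a Matérn kernel, their construction $g=\sqrt w$ can be made asymptotically optimal for the centred Gaussian and the centred uniform distribution. For a bimodal mixture no single generator is asymptotically optimal, while two suffice.

**Two Clusters.** Let $p$ be uniform on $[0,1]\cup[d,d+1]$, with $d\ge1$. Then
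$$\Psi_1(t)=\min\{t,\ 1+t/2,\ d+1\}=\min(1,t/2)+\min(d,t/2),$$
so that
$$J_1=2^{-1/\beta}\big(1+d^{\,1-1/\beta}\big),\qquad J_2=J_\infty=2^{1-1/\beta}.$$
For the Matérn-$\frac12$ kernel, the best single family needs $(1+\sqrt d)^2/4$ times the optimal number of features. For every $\nu$ the factor grows linearly in $d$.

**Fourier Features on an Interval.** Consider the features $\int_0^Le^{-2\pi imx/L}f(x)\,dx$ for $|m|\le n$, the $L^2$ version of the features of Hensman et al. (2018). By partial fractions, they span $g\mathcal P_{2n+1}$ with
$$g(\omega)=i\sqrt{s(\omega)}\,(e^{i\omega L}-1)\prod_{|m|\le n}(\omega-2\pi m/L)^{-1}.$$
The lower bound for $r=1$ therefore applies to these features as well.

### 3.2 When Polynomial Features are Exactly Optimal

We now ask whether the Hermite example has any companions. Here $s$ and $p$ need only satisfy the assumptions of Section 2.

**Proposition 4.** *There is a generator $g$ with $\mathcal E(g\mathcal P_M)=\mathcal E_\infty(M)$ for every $M$ if and only if one of the following holds, up to an affine change of $x$ and a constant factor in $k$.*

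1. *The kernel is SE and $p$ is Gaussian.*
2. *For some $a>0$ and $\beta=2\nu+1>1$, with $Z_\beta=\int\operatorname{sech}^\beta$,*
$$s(\omega)=\left|\frac{\Gamma\big(\frac{a+i\omega}2\big)}{\Gamma\big(\frac{a+\beta+i\omega}2\big)}\right|^2,\qquad p(x)=\frac{\operatorname{sech}^\beta x}{Z_\beta}.$$

*In the second case one can take $g=\big|\Gamma(\frac{a+i\omega}2)\Gamma(\frac{a+\beta+i\omega}2)\big|$, whose square is a continuous Hahn weight. In terms of the Gegenbauer polynomials $C_m^{(a+\nu)}$, the eigenpairs of $\mathcal K$ are*
$$\lambda_m=\frac{2^{\beta+1}\pi}{Z_\beta}\,\frac{\Gamma(a+m)}{\Gamma(a+\beta+m)},\qquad \phi_m(x)\propto\operatorname{sech}^a(x)\,C_m^{(a+\nu)}(\tanh x). \tag{3}$$

The proof is in Appendix E. In the second case $s(\omega)\sim2^\beta|\omega|^{-\beta}$. Thus for each smoothness $\nu>0$ there are stationary kernels whose optimal features are polynomial VOF with $\mathbf K_{uf}$ in closed form. These spectral densities are meromorphic with simple poles, so the only Matérn kernel among them is the one with $\nu=\frac12$. For that kernel, $p$ is the logistic density.

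### 3.3 Limitations

**Dimension and criterion.** The results concern one-dimensional inputs. The constants are sharp for the trace error, which determines the expected KL divergence only up to a factor of two.

**Computation.** The generators in Proposition 2 depend on $M$ and $p$. With several generators, the combined family must be orthonormalized to obtain $\mathbf K_{uu}=\mathbf I$. We do not analyze numerical conditioning or the cost of evaluating $\mathbf K_{uf}$.

## 4 Related Work

Burt et al. (2020a) show that VOF from a complete system converge, and identify the Hermite case with eigenfunction features. Burt et al. (2019, 2020b) give convergence rates for eigenfunction features and inducing points. Tronarp and Karvonen (2022) use the same frequency-domain isometry to expand half-integer Matérn kernels in Laguerre functions. They bound the truncation error of that expansion in a Hilbert–Schmidt norm with a non-integrable weight. Proposition 2 gives matching upper and lower bounds over all polynomial systems, for all $\nu>0$ and general input densities.

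Fourier transforms of weighted orthogonal polynomials are the systems with a tridiagonal skew-Hermitian differentiation matrix studied by Iserles and Webb (2022). Iserles and Webb (2026) note that little is known about the convergence of general systems of this kind.

Several of our tools are classical. The multiplier $b$ in Proposition 1 is used as in de Branges' (1968) generalization of the Christoffel–Darboux formula, and the last step of that proof is systematic sampling (Madow, 1949). The lower bound uses the coherent-state method of semiclassical analysis. The upper bound uses Bernstein–Szegő weights and finite-dimensional model spaces (see Garcia et al., 2016).

The formulas in (3) follow quickly from known Fourier identities connecting Jacobi and continuous Hahn polynomials (Koelink, 1996). The case $a=1$, $\beta=2$ is the expansion of Anderson and Darling (1952). The contribution of Proposition 4 is that the list is complete.

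## 5 Conclusions

At each frequency, a family of orthogonal polynomial features covers a single random interval of the input space. For Matérn kernels this is asymptotically its only limitation. One family always achieves the optimal rate, and one family per mode is necessary and sufficient for the optimal constant. A natural next question is which sets replace intervals for polynomial features in several dimensions.

## A Preliminaries for Proposition 2

**The constants.** Each $\Psi_r$ is nondecreasing and concave, hence continuous on $(0,\infty)$. Taking $A=\emptyset$, or $A=[-R,R]$ with $R=t^{1/(1+\gamma)}$, gives
$$\Psi_1(t)\le\min\big(t,\,Ct^{1/(1+\gamma)}\big).$$
Since $1<\beta<1+\gamma$, we obtain $0<J_\infty\le J_r\le J_1<\infty$. Sets of finite measure can be approximated in measure by finite unions of intervals. Hence $\Psi_r\downarrow\Psi_\infty$, and by dominated convergence
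$$J_r\downarrow J_\infty\qquad\text{as }r\to\infty. \tag{4}$$

**Monotonicity in the spectral density.** For an even nonnegative $a\in L^2$, write $\mathcal E(V;a)$ and $\mathcal E_r(M;a)$ for the errors with $\sqrt s$ replaced by $a$. For every $r\le\infty$,
$$a_1\le a_2\quad\Longrightarrow\quad\mathcal E_r(M;a_1)\le\mathcal E_r(M;a_2). \tag{5}$$
Indeed, multiplication by $a_1/a_2$ (with $0/0=0$) is a contraction. It maps $a_2e^{i\omega x}$ to $a_1e^{i\omega x}$, maps polynomial spaces to polynomial spaces, and does not increase dimension.

## B Lower Bound for Proposition 2

Fix $r\le\infty$ and put $\Omega=\pi M/J_r$. Let $a$ be even and continuous, with compact support in $\mathbb R\setminus\{0\}$ and $0\le a(\xi)\le|\xi|^{-\beta/2}$. Write $a_\Omega=a(\cdot/\Omega)$. Then $s\ge(c-o(1))\Omega^{-\beta}a_\Omega^2$, so (5) gives
$$\mathcal E_r(M)\ge(c-o(1))\,\Omega^{-\beta}\,\mathcal E_r(M;a_\Omega). \tag{6}$$

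Let $T_1$ be the operator $T$ with $\sqrt s$ replaced by $a_\Omega$. With $h=\sqrt\Omega$, let
$$T_2=\iint a_\Omega(\xi)^2\,p(x)\,\langle\cdot,\varphi_{x,\xi+ih}\rangle\,\varphi_{x,\xi+ih}\,dx\,d\xi .$$
Both operators have trace $\|a_\Omega\|_2^2$. Put $\chi(v)=\pi^{-1/2}(v-i)^{-1}$, a unit vector. The integral kernels of $T_1$ and $T_2$ at $(\Omega\zeta+t,\Omega\zeta)$ are $\tilde p(t)F_1(t,\zeta)$ and $\tilde p(t)F_2(t,\zeta)$, where
$$F_1=a(\zeta+t/\Omega)\,a(\zeta),\qquad F_2=\int a(\zeta-hv/\Omega)^2\,\chi(v+t/h)\,\overline{\chi(v)}\,dv .$$
For fixed $t$, both functions have $L^2(d\zeta)$ norm at most $\|a^2\|_2$. Both tend to $a^2$ in that norm, because $h\to\infty$ and $h/\Omega\to0$. As $\tilde p\in L^2$, dominated convergence gives
$$\|T_1-T_2\|_{\rm HS}^2=\Omega\int|\tilde p(t)|^2\,\|F_1(t,\cdot)-F_2(t,\cdot)\|_2^2\,dt=o(\Omega).$$
Consequently, uniformly over projections of rank at most $M$,
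$$|\operatorname{tr}(\Pi(T_1-T_2))|\le\sqrt M\,\|T_1-T_2\|_{\rm HS}=o(\Omega). \tag{7}$$

Let $V$ be admissible for $\mathcal E_r(M;a_\Omega)$, and put $q_\xi(x)=\|\Pi\varphi_{x,\xi+ih}\|^2$. By Plancherel's theorem, $\iint q_\xi(x)\,dx\,d\xi=2\pi\dim V\le2\pi M$. Using (7) and the equality of the traces,
$$\mathcal E(V;a_\Omega)+2\pi M\ \ge\ \int\Big[a_\Omega(\xi)^2\int(1-q_\xi)\,p\,dx+\int q_\xi\,dx\Big]d\xi-o(\Omega).$$

For finite $r$, Proposition 1 shows that the bracket equals $\mathbb E\big[a_\Omega(\xi)^2p(A^c)+|A|\big]$, which is at least $\Psi_r(a_\Omega(\xi)^2)$. For $r=\infty$ the same bound follows from $0\le q_\xi\le1$. Since $2\pi M=2J_r\Omega$, (6) gives
$$\liminf_{M\to\infty}\Omega^{2\nu}\mathcal E_r(M)\ge c\Big(\int\Psi_r(a(\xi)^2)\,d\xi-2J_r\Big).$$
Let $a$ increase to $|\xi|^{-\beta/2}$. By (2), the right side tends to $c\big(\frac{2\beta}{\beta-1}-2\big)J_r=cJ_r/\nu$. Substituting $\Omega=\pi M/J_r$ gives the lower bound. ∎

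## C Upper Bound for Proposition 2

By (4) and the inequality $\mathcal E_\infty\le\mathcal E_r$, it suffices to treat finite $r$.

### C.1 Polynomial Spaces with a Prescribed Interval

Let $Z$ be a finite multiset in the open upper half-plane, symmetric under $z\mapsto-\bar z$. Let $\mu$ be a smooth, real, even function. Define
$$L_Z(\omega)=\sum_{z\in Z}\frac{2\operatorname{Im}z}{|\omega-z|^2},\qquad W(Z,\mu)=\frac{\exp\big(i\int_0^\omega\mu\big)}{\prod_{z\in Z}|\omega-z|}\;\mathcal P_{|Z|}.$$
This is a polynomial space of dimension $|Z|=\frac1{2\pi}\int L_Z$. Adding a point $i\Lambda$ to $Z$ twice divides the generator by $\omega^2+\Lambda^2$ and raises the degree by two, so it enlarges the space.

The next lemma says that at frequency $\omega$, this space covers the interval with midpoint $\mu(\omega)$ and length $L_Z(\omega)$.

**Lemma 1.** *Let $a\in C_c^\infty(\mathbb R)$, $y\in\mathbb R$, $\Lambda>0$ and $t\ge1$. Define*
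$$\Phi_\pm(\zeta)=\int_0^{\Lambda\zeta}\Big(\tfrac12L_Z\pm(\mu-y)\Big).$$
*Suppose that on the support of $a$ we have $\Phi_\pm'\ge t$ and $|\Phi_\pm^{(l)}|\le C_lt$ for all $l\ge2$. Then for every integer $n\ge1$,*
$$\operatorname{dist}\big(e^{i\omega y}a(\omega/\Lambda),\,W(Z,\mu)\big)\le C\Lambda^{1/2}t^{-n},$$
*where $C$ depends only on $a$, $n$ and the $C_l$.*

*Proof.* Let $H^2=\{v\in L^2:\hat v=0\text{ on }(-\infty,0)\}$ and $B=\prod_{z\in Z}(\omega-z)/(\omega-\bar z)$. The model space of this finite Blaschke product is
$$H^2\ominus BH^2=\mathcal P_{|Z|}\Big/\prod_{z\in Z}(\omega-\bar z).$$
The argument of $B$ has derivative $L_Z$, and the argument of $1/\prod(\omega-\bar z)$ has derivative $L_Z/2$. With $\theta_\pm=\int_0^\omega(\mu\pm L_Z/2)$, it follows that
$$W(Z,\mu)^\perp=e^{i\theta_-}(H^2)^\perp\oplus e^{i\theta_+}H^2 .$$
By Plancherel's theorem, the squared distance in the lemma equals
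$$\frac\Lambda{2\pi}\sum_\pm\int_0^\infty\Big|\int e^{\mp i(\Phi_\pm(\zeta)+u\zeta)}a(\zeta)\,d\zeta\Big|^2du .$$
On the support of $a$, the function $1/(\Phi_\pm'+u)$ and each of its derivatives are $O(1/(t+u))$. Integrating by parts $n+1$ times bounds the inner integral by $C(t+u)^{-n-1}$, which proves the claim. ∎

### C.2 Construction of the Features

**A band-limited majorant.** Fix $c'>c$. Let $\kappa\ge0$ be an even Schwartz function with $\int\kappa=1$ and $\hat\kappa$ supported in $[-1,1]$. Put
$$\rho=\kappa*\big(\sqrt{c'}\,(1+\omega^2)^{-\beta/4}+C_0\mathbf 1_{[-1,1]}\big).$$
Then $\rho^2\sim c'|\omega|^{-\beta}$, and the first term alone dominates $\sqrt s$ for large $|\omega|$. Since $\kappa$ is analytic, $\kappa*\mathbf 1_{[-1,1]}$ is strictly positive. As $s$ is bounded, we can choose $C_0$ so that $\rho\ge\sqrt s$ everywhere. By (5) it suffices to bound $\mathcal E_r(M;\rho)$. Note that
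$$\rho(\omega)=(2\pi)^{-1/2}\int_{-1}^1\hat\rho(y)\,e^{i\omega y}\,dy,\qquad\hat\rho\in L^1. \tag{8}$$

**Cutoffs.** Fix $\epsilon>0$ and $R>0$. Let $j(x)$ be the least integer $j\ge1$ with
$$2^j/j^2\ge2(R+|x|+1)/\epsilon .$$
This is nondecreasing in $|x|$. Because $\gamma>2\nu$,
$$2^{2\nu j(x)}\le C_\epsilon(R+|x|+1)^\gamma. \tag{9}$$
Here and below, $C_\epsilon$ may depend on $\epsilon,\nu,\gamma$ and $\rho$, but not on $R$ or $x$. Put $\delta=2^{-j(R)-1}$.

**Choice of intervals.** We claim that there are an integer $K$, symmetric multisets $Z_1,\dots,Z_r$, and even functions $\mu_i\in C_c^\infty$ with $|\mu_i|\le R$, with the following property. If
$$L_i=L_{Z_i}/K,\qquad A(\xi)=\bigcup_{i=1}^r\{x:|x-\mu_i(\xi)|<L_i(\xi)/2\},$$
$$X=\sum_i\int L_i,\qquad Y=\int_{|\xi|\ge\delta}|\xi|^{-\beta}\,p\big([-R,R]\setminus A(\xi)\big)\,d\xi,$$
then
$$X+Y\le\frac{2\beta}{\beta-1}J_r+\epsilon. \tag{10}$$

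First allow $L_i$ and $\mu_i$ to be even step functions. For $n\delta\le|\xi|<(n+1)\delta$ with $1\le n\le n_0$, take a near-minimizer for $\Psi_r((n\delta)^{-\beta})$. Intersect it with $[-R,R]$ and write it as $r$ disjoint, possibly empty, intervals. For all other $\xi$ take the empty set. Empty intervals are given midpoint zero. By monotonicity,
$$2\delta\sum_{n\ge1}\Psi_r((n\delta)^{-\beta})\le\int_{\mathbb R}\Psi_r(|\xi|^{-\beta})\,d\xi=\frac{2\beta}{\beta-1}J_r .$$
So for large $n_0$ and sufficiently good near-minimizers, (10) holds with $\epsilon/2$ in place of $\epsilon$.

Next, mollify the midpoints. Approximate each length in $L^1$ by its convolution with a narrow Poisson kernel. Then approximate that convolution in $L^1$ by a symmetric Riemann sum whose weights are rational multiples of $2\pi$. Such sums have the form $L_{Z_i}/K$ with a common $K$. Along a subsequence the midpoints and lengths converge almost everywhere. Thus $X$ converges, and $Y$ converges by dominated convergence. This proves the claim.

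**The feature space.** Let $\Omega$ be a large multiple of $K$, and let $Z_i^\Omega$ consist of $\Omega/K$ copies of $\Omega Z_i$. Then $L_{Z_i^\Omega}=L_i(\cdot/\Omega)$. Put $W_i=W(Z_i^\Omega,\mu_i(\cdot/\Omega))$.

To handle low frequencies, we enlarge $W_1$. For each $1\le j\le\log_2\Omega$, add $2n_j$ copies of the point $i2^{-j}\Omega$ to $Z_1^\Omega$, where $n_j=\lceil\epsilon\Omega/j^2\rceil$. Let $V_\Omega$ be the sum of the enlarged space and $W_2,\dots,W_r$. It is a sum of $r$ polynomial spaces. For large $\Omega$, their dimensions add up to at most
$$\frac{\Omega X'}{2\pi},\qquad X'=X+8\pi\epsilon. \tag{11}$$

### C.3 Error of the Construction

Write $\Delta_\Omega(x)=\Omega^{2\nu}\operatorname{dist}(\rho e^{i\omega x},V_\Omega)^2$. Fix $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ on $[-\frac12,\frac12]$. With $j=j(x)$ and $\Lambda=2^{-j}\Omega$, split
$$\rho e^{i\omega x}=\eta(\omega/\Lambda)\,\rho e^{i\omega x}+\big(1-\eta(\omega/\Lambda)\big)\,\rho e^{i\omega x}. \tag{12}$$

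**Low frequencies.** Suppose $j\le\log_2\Omega$. The space $V_\Omega$ contains the enlargement of $W_1$ in which only the $2n_j$ copies of $i\Lambda$ are added. For that space, and for $|y-x|\le1$ and $|\zeta|\le1$,
$$\Phi_\pm'(\zeta)=\frac{2n_j}{1+\zeta^2}+\Lambda\Big(\tfrac12L_1(2^{-j}\zeta)\pm\big(\mu_1(2^{-j}\zeta)-y\big)\Big)\ \ge\ n_j-\Lambda(R+|x|+1)\ \ge\ \frac{n_j}2 .$$
The last inequality follows from the definition of $j(x)$. It also gives $\Lambda\le n_j$, so each higher derivative of $\Phi_\pm$ is $O(n_j)$, uniformly in $x$, $y$ and $\Omega$.

Apply Lemma 1 with $a=\eta$ and $t=n_j/2\ge\epsilon\Omega/(2\log_2^2\Omega)$, and integrate over $y$ using (8). The first term of (12) is then within $O(\Omega^{-n})$ of $V_\Omega$ for every $n$, uniformly in such $x$.

**A uniform bound.** The second term of (12) has squared norm at most $C\Lambda^{-2\nu}$, where $C$ depends only on $\rho$. If instead $j>\log_2\Omega$, then $\Lambda<1$, and the whole function has squared norm at most $\|\rho\|_2^2\Lambda^{-2\nu}$. By (9), for all sufficiently large $\Omega$ and all $x$,
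$$\Delta_\Omega(x)\le C_\epsilon(R+|x|+1)^\gamma. \tag{13}$$

**High frequencies.** Fix $|x|\le R$. As $\Omega\to\infty$,
$$\Omega^{\beta/2}\rho(\Omega\xi)\big(1-\eta(2^j\xi)\big)\ \longrightarrow\ a_x(\xi):=\sqrt{c'}\,|\xi|^{-\beta/2}\big(1-\eta(2^j\xi)\big)\quad\text{in }L^2(d\xi),$$
and $a_x$ vanishes for $|\xi|<\delta$.

The set $O=\{\xi:x\in A(\xi)\}$ is the union of the open sets $O_i=\{\xi:|x-\mu_i(\xi)|<L_i(\xi)/2\}$. Hence $a_x\mathbf 1_O$ can be approximated in $L^2$ by sums $\sum_ia_i$ with $a_i\in C_c^\infty(O_i)$. Lemma 1 applies to $a_i$ and $W_i$ with $y=x$, scale $\Omega$, and $t$ proportional to $\Omega$. So $e^{i\omega x}a_i(\omega/\Omega)$ is within $O(\Omega^{-n})$ of $V_\Omega$ for every $n$. It follows that
$$\limsup_{\Omega\to\infty}\Delta_\Omega(x)\le\int_{O^c}a_x^2\le c'\int_{|\xi|\ge\delta}|\xi|^{-\beta}\,\mathbf 1\{x\notin A(\xi)\}\,d\xi. \tag{14}$$

**Conclusion.** The bound (13) is integrable against $p$, so the reverse Fatou lemma applies. Using (14) for $|x|\le R$ and (13) elsewhere,
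$$\limsup_{\Omega\to\infty}\Omega^{2\nu}\mathcal E(V_\Omega;\rho)\le c'Y+C_\epsilon\int_{|x|>R}(2|x|+1)^\gamma p(x)\,dx .$$
Since $C_\epsilon$ does not depend on $R$, we may choose $R$ at the outset so that the last term is at most $c'\epsilon$. Put $Y'=Y+\epsilon$.

Given $M$, take the largest multiple $\Omega$ of $K$ for which (11) is at most $M$. The weighted arithmetic–geometric mean inequality gives
$$\limsup_{M\to\infty}M^{2\nu}\mathcal E_r(M)\le c'\Big(\frac{X'}{2\pi}\Big)^{\beta-1}Y'\le c'\Big(\frac{\beta-1}{2\pi}\Big)^{\beta-1}\Big(\frac{X'+Y'}\beta\Big)^\beta .$$
Insert (10), let $\epsilon\to0$, and then let $c'\to c$. The right side tends to $(c/\nu)\,\pi^{-2\nu}J_r^\beta$. This completes the proof of Proposition 2. ∎

## D Proof of Proposition 3

By Proposition 2, the ratio in part 1 tends to $(J_r/J_\infty)^\beta$. By continuity, $J_r=J_\infty$ if and only if $\Psi_r(t)=\Psi_\infty(t)$ for all $t>0$. With $S_t=\{p>1/t\}$,
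$$|A|+t\,p(A^c)-\Psi_\infty(t)=\int_{A\triangle S_t}|1-tp|. \tag{15}$$
If $p$ has at most $r$ modes, taking $A=S_t$ up to a null set shows that $\Psi_r=\Psi_\infty$.

Conversely, suppose $\Psi_r=\Psi_\infty$. For all but countably many $t$, the set $\{p=1/t\}$ is null. For such $t$, (15) provides unions $A_n$ of at most $r$ intervals with $\mathbf 1_{A_n}\to\mathbf 1_{S_t}$ almost everywhere. Pass to a subsequence along which their endpoints converge in $[-\infty,\infty]$. This shows that $S_t$ is a union of at most $r$ intervals up to a null set. Every other $S_t$ is an increasing limit of such sets, so the same argument applies to it. This proves part 1.

For part 2, suppose that $p$ is even and has one mode. The minimizers $S_t$ are then symmetric intervals, so we can take $\mu_1=0$ in Appendix C. After applying (5), the generator is $\sqrt s/(\rho\prod_z|\omega-z|)$, which is even and nonnegative.

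Conversely, a space $\sqrt w\,\mathcal P_M$ is invariant under conjugation, and $\overline{e_x}=e_{-x}$. Its error is therefore unchanged when $p$ is replaced by $\bar p(x)=(p(x)+p(-x))/2$. By strict concavity, $\int\bar p^{\,1/\beta}>\int p^{1/\beta}$ unless $p$ is even almost everywhere. Proposition 2 for $\bar p$ with $r=\infty$ now shows that asymptotic optimality forces $p$ to be even. Part 1 forces it to have one mode. ∎

## E Proof of Proposition 4

### E.1 Necessity

Since $s>0$ almost everywhere, $\mathcal K$ is injective on $L^2(p)$, so every $\lambda_m$ is positive. Each space $g\mathcal P_M$ is invariant under $T$, and $T$ has trace $\sum_{m<M}\lambda_m$ on it. Hence $T(P_mg)=\lambda_mP_mg$.

The weight $|g|^2$ is even. There are therefore real monic polynomials $Q_m$ with $Q_m(-i\omega)$ proportional to $P_m(\omega)$. In particular, $Q_1(t)=t$ and $Q_2(t)=t^2+\tau$ with $\tau>0$.

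Let $\phi(x)=\langle g,e_x\rangle$, which is real and smooth with bounded derivatives, and let $u=p\phi$. The eigenvalue equations read
$$\sqrt s\,\big(p\,Q_m(\partial)\phi\big)^{\sim}=\lambda_mQ_m(-i\omega)\,g .$$
The case $m=0$ gives $\lambda_0g=\sqrt s\,\tilde u$, so $u$ is not identically zero. Substituting this and cancelling $\sqrt s$, we obtain the distributional identities
$$p\,Q_m(\partial)\phi=\alpha_mQ_m(\partial)u,\qquad\alpha_m=\lambda_m/\lambda_0 .$$
By induction, all derivatives of $u$ are integrable. So $u$ has a smooth version, which tends to zero at infinity. Multiplying by $\phi$ gives
$$u\,Q_m(\partial)\phi=\alpha_m\,\phi\,Q_m(\partial)u\quad\text{on }\mathbb R. \tag{16}$$

Let $I$ be a component of $\{u\ne0\}$. For $m=1$, (16) gives $\phi=C|u|^{\alpha_1}$ on $I$, and $C\ne0$ because $u=p\phi$.

If $\alpha_1=1$, then (16) gives $(1-\alpha_m)Q_m(\partial)u=0$ on $I$. But $\alpha_m\to0$, and consecutive orthogonal polynomials are coprime. This would force $u=0$ on $I$. Hence $\alpha_2\le\alpha_1<1$.

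With $y=u'/u$, the case $m=2$ of (16) becomes
$$(\alpha_1-\alpha_2)\,y'=-(1-\alpha_2)\,\tau+(\alpha_2-\alpha_1^2)\,y^2 .$$
The function $|u|$ has a maximum at some $x_0\in I$, where $y(x_0)=0$. Evaluating there shows that $\alpha_1\ne\alpha_2$. Thus $y'=-A+By^2$, where the constants $A>0$ and $B$ do not depend on $I$. On $I$, the function $u$ is therefore a multiple of
$$e^{-A(x-x_0)^2/2},\qquad\operatorname{sech}^{1/B}\!\big(\sqrt{AB}\,(x-x_0)\big),\qquad\text{or}\qquad\cos^{1/|B|}\!\big(\sqrt{A|B|}\,(x-x_0)\big),$$
according to whether $B=0$, $B>0$ or $B<0$.

In the last case $I$ is bounded. Smoothness at an endpoint forces $n=1/|B|$ to be an integer, and $u^{(n)}\neq0$ there. So another component starts at that endpoint, and continuity of $u^{(n)}$ shows that $|u|$ has the same maximum on it. Repeating this argument makes $|u|$ periodic, which contradicts $u\in L^1$.

In the first two cases $I=\mathbb R$, $\phi\propto|u|^{\alpha_1}$ and $p\propto|u|^{1-\alpha_1}$. The definition of $\phi$ and the identity $\lambda_0g=\sqrt s\,\tilde u$ give $2\pi s\,\tilde u=\lambda_0\tilde\phi$. If $B=0$, both $p$ and $s$ are Gaussian. If $B>0$, an affine change of $x$ gives $\phi\propto\operatorname{sech}^a$ and $p\propto\operatorname{sech}^\beta$ with $a,\beta>0$. The beta integral
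$$\int\operatorname{sech}^a(x)\,e^{i\omega x}\,dx=\frac{2^{a-1}}{\Gamma(a)}\,\Big|\Gamma\Big(\frac{a+i\omega}2\Big)\Big|^2 \tag{17}$$
then gives the stated form of $s$. By Stirling's formula, this function is integrable exactly when $\beta>1$.

### E.2 Sufficiency

The property is invariant under affine changes of $x$. The first case is the Hermite construction of Burt et al. (2020a, Section 3.1.1), whose scale parameter covers every variance of $p$.

In the second case, write $h_a=\operatorname{sech}^a$ and $k*u=\int k(\cdot,x)u(x)\,dx$. By (17),
$$k*h_{a+\beta}=C_1h_a,\qquad C_1=2^{\beta+1}\pi\,\Gamma(a)/\Gamma(a+\beta).$$
The same identity holds for derivatives of every order. By induction, $h_a^{(m)}$ is $h_a$ times a polynomial of degree $m$ in $\tanh x$, with leading coefficient $(-1)^m(a)_m$. Here $(a)_m=\Gamma(a+m)/\Gamma(a)$. Hence
$$h_\beta\,h_a^{(m)}-\frac{(a)_m}{(a+\beta)_m}\,h_{a+\beta}^{(m)}\in\operatorname{span}\{h_{a+\beta}^{(l)}:l<m\}. \tag{18}$$
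Convolving with $k$ shows that $\mathcal K$ acts triangularly on the functions $h_a^{(m)}$. Its diagonal entries are $C_1(a)_m/(Z_\beta(a+\beta)_m)$, which are the $\lambda_m$ in (3).

Since $\mathcal K$ is self-adjoint, orthogonalizing these functions in $L^2(p)$ produces eigenfunctions. Under $t=\tanh x$, the measure $h_a^2\,p\,dx$ becomes a multiple of $(1-t^2)^{a+\nu-1/2}dt$. So the eigenfunctions are those in (3), and they are complete in $L^2(p)$.

The $\lambda_m$ are strictly decreasing, and the corresponding eigenvectors of $T$ are $\sqrt s\,\widetilde{p\phi_m}$. By (18), the first $M$ of them span $\sqrt s\,\widetilde{h_{a+\beta}}\,\mathcal P_M$. By (17), this is $g\mathcal P_M$ for the stated generator. ∎
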